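# An exponential gap between one-shot and asymptotic rates in lossy source coding with three encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Slepian–Wolf coding, one-shot lengths differ from asymptotic rates only through the fluctuations of the source and small additive terms. We show that this picture can fail completely when three separate encoders must meet a fidelity criterion. For every $\delta>0$ and every sufficiently large power of two $k$, there is a finite source, all of whose marginals are uniform on their supports, and a specially designed $0$–$1$ distortion measure with the following property. A deterministic code describes $k$ independent symbols with zero distortion in $\Theta_\delta(k\log k)$ bits. Any code for a *single* symbol that is shorter by a factor $1+\delta$ succeeds with probability below $1/k$, even with shared randomness. Thus $k$ symbols cost essentially the same as one, and the one-shot cost is exponential in the asymptotic rate. The construction also gives a three-user multiple-access channel, with correlated states known in advance to the senders, for which one use cannot convey a single bit while $k$ uses convey $\Theta(k\log k)$ bits per use.

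## I. Introduction

A Shannon-theoretic rate is the cost per symbol of a task performed on a very long block. One-shot information theory asks for the cost of performing the task once. Experience suggests that the two costs are close whenever the distributions involved are nearly uniform, the long block serving only to make them so.

This has been confirmed in many settings. Renner and Wolf [3] and Polyanskiy, Poor and Verdú [4] treated point-to-point problems. Sharma and Warsi [1] introduced a one-shot typical set, with which the asymptotic arguments for Slepian–Wolf coding [2] and the multiple-access channel carry over to a single use. Finer expansions appear in Refs. [5], [6], and Li and Anantharam [7] gave one-shot versions of many network coding theorems. For lossy compression with one encoder, Li and El Gamal [8] showed that the expected one-shot length exceeds the rate-distortion function by at most a logarithmic term.

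For a general multi-party problem the asymptotic rate is unknown, so one cannot check by inspection that a one-shot bound comes close to it. One can still ask whether the *best* one-shot code does. In communication complexity this is the direct sum question. For two senders of simultaneous messages, positive answers are known for independent inputs [9], [10]. They are also known for protocols that must be correct on every input and whose senders share no coins [11]. There is likewise a positive answer for two parties exchanging a bounded number of messages [12].

The closest negative result is the exponential separation of Ganor, Kol and Raz [13], which relies on many rounds of interaction. Savings from repetition are also known when the one-shot code is not allowed to err [14], [15]. Results such as Refs. [16], [17] show that a particular single-letter bound is not tight, but do not give a large gap against all one-shot codes.

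In this paper we give a negative answer that uses no interaction and holds against one-shot codes that fail almost always. With three encoders, $k$ symbols can be described for $1+\delta$ times the cost of one. This is the extreme case, since $k$ symbols never cost less than one. The asymptotic rate is $O_\delta(\log k)$, so the gap is exponential. The source has no fluctuations at all, and hence no refinement of typical sets or of smoothing can account for the gap. We know of no published example with these properties.

## II. Definition of entropies and flat sources

Sources and channels have finite alphabets, logarithms are to the base $2$, and $[m]=\{1,\dots,m\}$. We write $H$ for Shannon entropy and $I$ for mutual information. The Rényi entropies of orders $\pm\infty$ are
$$H_\infty(X)=-\log\max_xP_X(x),\qquad H_{-\infty}(X)=-\log\min_{x:P_X(x)>0}P_X(x).$$

A source $(X_1,X_2,X_3)$ is *flat* if these two entropies coincide for every sub-collection of its components, that is, if every marginal is uniform on its support. For a flat pair, the typical set of Ref. [1] is the whole support, and the one-shot lengths achieved there exceed the Slepian–Wolf rates by only $O(\log(1/\varepsilon))$ bits.

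We shall need one standard inequality. Let $Y\in\mathbb F_2^N$, and let $Y'$ be a conditionally independent copy of $Y$ given $\Phi$. By Cauchy–Schwarz,
$$d_{\rm TV}\big(P_{\Phi Y},\,P_\Phi\times{\rm unif}\big)\le\tfrac12\sqrt{2^N\Pr\{Y=Y'\}-1}.\tag{1}$$

## III. Distributed encoding with a fidelity criterion

Alice, Bob and Carol observe $X_1$, $X_2$ and $X_3$ respectively. Each sends one message to a decoder, who outputs $z\in\mathcal Z$. A distortion measure $d(x_1,x_2,x_3,z)\in\{0,1\}$ is given, and $z$ is called *valid* if $d=0$.

**Definition 1.** A code of block length $b$ acts on $b$ independent copies of the source. It consists of encoders $\mathcal X_i^b\to\mathcal C_i$, $i=1,2,3$, and a decoder $\mathcal C_1\times\mathcal C_2\times\mathcal C_3\to\mathcal Z^b$. All four maps may depend on a shared random variable $U$ that is independent of the source. The *length* of the code is $\sum_i\log|\mathcal C_i|$, and its *distortion* is the expected fraction of invalid outputs.

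Let $\ell^\varepsilon(b)$ be the least length of such a code with distortion at most $\varepsilon$. The one-shot cost is $\ell^\varepsilon(1)$, and the asymptotic sum rate is
$$\mathcal R=\lim_{\varepsilon\to0}\limsup_{b\to\infty}\frac{\ell^\varepsilon(b)}{b}.$$

### A. Results

**Theorem 1.** Let $k\ge2^{12}$ be a power of two, let $a$ be an integer with $2\le a\le k$, and put
$$r=64a\log k,\qquad L=(2a-2)kr.$$
There are a flat source $(X_1,X_2,X_3)$ and a $0$–$1$ distortion measure with the following properties.

**Lower bound:** Every code of block length $1$ and length at most $L$ produces a valid output with probability less than $1/k$.

**Achievability:** There is a deterministic code of block length $k$, length $(2a+7)kr$ and distortion zero.

**Corollary 1.** For this problem $\mathcal R\le(2a+7)r$, and for all $0\le\varepsilon\le1-1/k$ and $1\le b\le k$,
$$L<\ell^\varepsilon(b)\le\Big(1+\frac{9}{2a-2}\Big)L.$$
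In particular, $a=2$ gives $\mathcal R\le1408\log k$ and $\ell^\varepsilon(1)>256\,k\log k>2^{\mathcal R/1408}$.

Choosing $a\ge1+9/(2\delta)$ gives the statement in the abstract.

The gap is inherited by single-letter schemes that can be run in one shot. The next statement covers quantization in the manner of Berger and Tung [18], binary sums in the manner of Körner and Marton [19], and their combination in the manner of Ahlswede and Han [20].

**Corollary 2.** Let the pairs $(V_i,W_i)$, $i=1,2,3$, be obtained from the respective $X_i$ through independent channels, with the $W_i$ in a common binary vector space. Put $V=(V_1,V_2,V_3)$ and $W=W_1+W_2+W_3$. If some function of $(V,W)$ is valid with probability one, then
$$\sum_{i=1}^3I(X_i;V_i)+H(W|V)\ge L/31 .$$

### B. Proofs of the results

We first describe the problem and then prove three lemmas. Put
$$m=2^r,\qquad\lambda=2ak,\qquad n=(\lambda+3k)r,\qquad q=mk^{-28}.$$
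These are integers, and our assumptions give
$$m\ge k^{128},\qquad2\lambda\le k^3,\qquad L<n\le192k^3\log k\le k^4.\tag{2}$$

*Keys.* Identify $\mathbb F_2^n$ with the field of $2^n$ elements. A *key* $G$ is a uniformly random polynomial of degree less than $2n$ over this field. The *tag* $G(u)$ of a point $u$ is the first $r$ bits of the value of the polynomial at $u$. The tags of any $2n$ distinct points are independent and uniform. Since $kr\le n$, we may regard $[m]^k$ as a subset of $\mathbb F_2^n$, so tuples also have tags.

*Source.* Let $S$ be uniform on $\mathbb F_2^m$, let $J$ be uniform on $[m]$, and let $G_1,G_2,G_3$ be keys, all independent. With $e_j$ the $j$-th unit vector, set
$$X_1=(S,G_1),\qquad X_2=(S+e_J,G_2),\qquad X_3=(J,G_3).$$
Each of $S$, $S+e_J$ and $J$ is uniform, and any two of them determine $(S,J)$. Hence the source is flat.

*Distortion measure.* Lemma 1 below fixes vectors $h_{i,j}\in\mathbb F_2^n$ for $i\in[k]$ and $j\in[m]$. For $\mathbf j=(j_1,\dots,j_k)\in[m]^k$ write
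$$h(\mathbf j)=\sum_{i=1}^kh_{i,j_i}.$$
An output has the form $z=(u,\mathbf j,\tau_1,\tau_2,\tau_3)$, with $u\in\mathbb F_2^n$, $\mathbf j\in[m]^k$ and $\tau_i\in\mathbb F_2^r$. It is valid if and only if $J$ is one of the entries of $\mathbf j$ and
$$\tau_1=G_1(u),\qquad\tau_2=G_2\big(u+h(\mathbf j)\big),\qquad\tau_3=G_3(\mathbf j).\tag{3}$$

The idea is that the tags force each encoder to choose its point essentially alone. Carol's choice assigns a vector $h(\mathbf j)$ to each direction $J$, and the points of Alice and Bob must differ by that vector. Carol has fewer than $kr$ bits of freedom per direction. The first lemma says that this is too little to make many sums of her vectors coincide.

**Definition 2.** An *assignment* is a triple $(i,D,c)$, where $i\in[k]$, $D\subseteq[m]$ has $2\lambda q$ elements, and $c:D\to[m]^k$ is such that the $i$-th entry of $c(j)$ is $j$ for every $j\in D$. For $A\subseteq D$ we put $w(A)=\sum_{j\in A}h(c(j))$.

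**Lemma 1.** The vectors $h_{i,j}$ can be chosen so that the following holds. For every assignment there is $D'\subseteq D$ with $|D'|\ge\lambda q$ such that no value of $w$ is taken by more than $2^{\lambda-1}$ of the $\lambda$-element subsets of $D'$.

*Proof.* Given an assignment, a *bundle* is a sequence $A_0,\dots,A_\lambda$ of $\lambda$-element subsets of $D$ such that $w(A_0)=\dots=w(A_\lambda)$ and the $\lambda$ *differences* $1_{A_t}+1_{A_0}\in\mathbb F_2^D$, $1\le t\le\lambda$, are linearly independent. Call the assignment *bad* if it has $q$ bundles whose $\lambda q$ differences are jointly linearly independent.

Choose the $h_{i,j}$ independently and uniformly, and fix an assignment. The sum $h(c(j))$ contains the term $h_{i,j}$, which occurs in no $h(c(j'))$ with $j'\ne j$. The vectors $h(c(j))$, $j\in D$, are therefore independent and uniform. Consequently any fixed $\lambda q$ independent linear relations among them all hold with probability $2^{-n\lambda q}$.

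An assignment is determined by $i$ and its set of tuples, so there are at most $k\,m^{2k\lambda q}$ assignments. The sets in $q$ bundles can be chosen in at most $m^{\lambda(\lambda+1)q}$ ways. Since $2^n=m^{\lambda+3k}$, the probability that some assignment is bad is at most
$$k\,m^{\lambda q(2k+\lambda+1)}\,m^{-\lambda q(\lambda+3k)}=k\,m^{-\lambda q(k-1)}<1.$$
Fix vectors for which no assignment is bad.

Now take an assignment and start with $D_0=D$. If there is a bundle whose sets all lie in $D_{t-1}$, choose a set $P_t\subseteq D_{t-1}$ of $\lambda$ coordinates on which its differences form an invertible matrix, and put $D_t=D_{t-1}\setminus P_t$.

The differences of later bundles vanish on $P_t$. So the matrix of all differences found, restricted to the columns $P_1,P_2,\dots$, is block triangular with invertible diagonal blocks, and these differences are jointly independent. As the assignment is not bad, the process stops after fewer than $q$ steps.

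The remaining set $D'$ has at least $\lambda q$ elements and contains no bundle. Hence the indicator vectors of its $\lambda$-element subsets with a given value of $w$ lie in an affine space of dimension at most $\lambda-1$. ∎

**Definition 3.** A *strategy* consists of maps $f,g:\mathbb F_2^m\to\mathbb F_2^n$ and $c:[m]\to[m]^k$. A pair $(s,j)$ *passes* if $j$ is an entry of $c(j)$ and
$$f(s)+g(s+e_j)=h(c(j)).\tag{4}$$

**Lemma 2.** For every strategy and every $\mathcal T\subseteq\mathbb F_2^n$ with $|\mathcal T|\le2^L$,
$$\Pr\{(S,J)\text{ passes and }f(S)\in\mathcal T\}<k^{-23}.$$

*Proof.* Suppose that the probability is at least $k^{-23}$. For $i\in[k]$, call $(s,j)$ *$i$-good* if it passes, $f(s)\in\mathcal T$, and the $i$-th entry of $c(j)$ is $j$. Fix $i$ such that at least a fraction $k^{-24}$ of all pairs are $i$-good.

Let $p_j$ be the fraction of $s$ for which $(s,j)$ is $i$-good. The number of $j$ with $p_j\ge k^{-25}$ is at least
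$$m(k^{-24}-k^{-25})\ge mk^{-25}\ge2\lambda q.$$
Let $D$ consist of $2\lambda q$ such $j$. Then $(i,D,c|_D)$ is an assignment. Let $D'$ be the set given by Lemma 1.

Form a bipartite graph on two copies of $\mathbb F_2^m$. Whenever $j\in D'$ and $(s,j)$ is $i$-good, join $s$ on the left to $s+e_j$ on the right by an edge of *direction* $j$. The edges at any vertex have distinct directions.

The graph has $2^{m+1}$ vertices and at least $\lambda qk^{-25}2^m$ edges. Put
$$\Delta=\tfrac12\lambda qk^{-25}=\tfrac12\lambda mk^{-53}\ge2\lambda.$$
Repeatedly deleting vertices of degree less than $\Delta$ cannot remove all the edges. There is thus a nonempty subgraph of minimum degree at least $\Delta$.

Fix a left vertex $s_0$ of this subgraph. It is the start of at least $(\Delta-\lambda)^\lambda\ge(\Delta/2)^\lambda$ walks that use $\lambda$ edges of distinct directions. A walk is determined by its sequence of directions, so these walks give at least $(\Delta/2\lambda)^\lambda$ different direction sets $A\subseteq D'$.

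Since $\lambda$ is even, each walk ends at a left vertex $s$, and $f(s)\in\mathcal T$. Adding (4) along the walk gives
$$f(s)=f(s_0)+w(A).$$
By Lemma 1, each value of $f(s)$ arises from at most $2^{\lambda-1}$ sets $A$. Therefore
$$|\mathcal T|>\Big(\frac{\Delta}{4\lambda}\Big)^\lambda=\Big(\frac{m}{8k^{53}}\Big)^\lambda\ge2^{\lambda(r-54\log k)}\ge2^{\lambda r(1-1/a)}=2^L,$$
a contradiction. ∎

The last lemma says that a short message reveals few tags. Put $\eta=k^{-2}$. Given a nonempty set $\mathcal A$ of keys, call $u$ *predictable on $\mathcal A$* if $\Pr\{G(u)=\tau\mid G\in\mathcal A\}>\eta$ for some $\tau$.

**Lemma 3.** If $\Pr\{G\in\mathcal A\}\ge\eta2^{-n}$, then fewer than $k^7$ points are predictable on $\mathcal A$.

*Proof.* Let $K=4n/\eta$, so that $K\le k^7$ by (2). Suppose that the distinct points $u_1,\dots,u_K$ are predictable, with predictions $\sigma_1,\dots,\sigma_K$. Let $T$ be the number of $t$ with $G(u_t)=\sigma_t$. Then
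$$4n<\mathbb E[T\mid G\in\mathcal A]\le2n+K\Pr\{T\ge2n\mid G\in\mathcal A\}.$$
The conditional probability is thus more than $\eta/2$, and $\Pr\{T\ge2n\}>\eta^22^{-n-1}$.

On the other hand, any $2n$ tags are independent and uniform, so
$$\Pr\{T\ge2n\}\le\binom K{2n}m^{-2n}\le(K/m)^{2n}\le2^{-2n}.$$
Together these give $2^{n-1}<k^4$, which is false because $2^n\ge m\ge k^{128}$. ∎

### C. Proof of the lower bound in Theorem 1

We prove a slightly stronger statement. The lower bound follows by applying it to each value of $U$.

> (∗) A deterministic code of block length $1$, with $|\mathcal C_i|\le2^n$ for each $i$ and with a decoder taking at most $2^L$ values, produces a valid output with probability less than $1/k$.

Suppose that such a code succeeds with probability at least $1/k$. Let $\mathcal T$ be the set of first components $u$ of the decoder's outputs. Then $|\mathcal T|\le2^L$.

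Alice's *fibre* is the set of keys that, together with her actual $S$, would produce her actual message. It is a function of $X_1$. Call it *small* if a random key lies in it with probability less than $\eta2^{-n}$. For each value of $S$ there are at most $2^n$ fibres, so her fibre is small with probability at most $\eta$.

Alice's *list* is empty if her fibre is small. Otherwise it consists of the points that are predictable on her fibre, in lexicographic order. Define fibres and lists for Bob and Carol in the same way, using $S+e_J$ and $J$ in place of $S$. By Lemma 3, each list has fewer than $k^7$ entries.

Condition on $S$, $J$ and the three messages. The output is then fixed, and each key is uniform on its fibre. If a fibre is not small and the corresponding point in (3) is not on the list, its tag is correct with conditional probability at most $\eta$. So for each encoder, the probability that its tag is correct while its point is not on its list is at most $2\eta$.

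It follows that with probability at least $1/k-6\eta\ge k^{-2}$, the output is valid and the points $u$, $u+h(\mathbf j)$ and $\mathbf j$ are on the lists of Alice, Bob and Carol respectively. Hence there are $t_1,t_2,t_3\in[k^7]$ such that, with probability at least $k^{-23}$, the output is valid and these points occupy positions $t_1,t_2,t_3$ of the lists. The keys are independent of $(S,J)$, so we can fix them in such a way that this event still has probability at least $k^{-23}$ over $(S,J)$.

With the keys fixed, the three lists are functions of $S$, $S+e_J$ and $J$ respectively. Let $f(S)$, $g(S+e_J)$ and $c(J)$ be their entries in positions $t_1$, $t_2$ and $t_3$. Use a fixed default value if an entry is missing or, in Carol's case, is not a tuple.

On the event above, $(S,J)$ passes for this strategy and $f(S)=u\in\mathcal T$. This contradicts Lemma 2. ∎

### D. Proof of achievability in Theorem 1

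Write $S^{(i)},J^{(i)},G_1^{(i)},G_2^{(i)},G_3^{(i)}$ for the variables of the $i$-th symbol, and put $\mathbf J=(J^{(1)},\dots,J^{(k)})$. Define the linear map
$$F(s^{(1)},\dots,s^{(k)})=\sum_{i=1}^k\sum_{j=1}^ms^{(i)}_jh_{i,j}.$$
The code has four steps.

1. Alice computes $u=F(S^{(1)},\dots,S^{(k)})$. She sends $u$ and the $k$ tags $G_1^{(i)}(u)$.
2. Bob applies $F$ to his own $k$ vectors and obtains $v$. He sends the $k$ tags $G_2^{(i)}(v)$.
3. Carol sends $\mathbf J$ and the $k$ tags $G_3^{(i)}(\mathbf J)$.
4. For the $i$-th symbol, the decoder outputs $\big(u,\mathbf J,G_1^{(i)}(u),G_2^{(i)}(v),G_3^{(i)}(\mathbf J)\big)$.

By linearity, $v=u+h(\mathbf J)$. Since $J^{(i)}$ is an entry of $\mathbf J$, every output is valid. The length is $n+4kr=(2a+7)kr$. ∎

### E. Proofs of the corollaries

*Corollary 1.* A code of block length $b$ gives a one-shot code with the same length and distortion: use $U$ to place the given symbol in a random position and to generate the other symbols. Hence $\ell^\varepsilon(b)\ge\ell^\varepsilon(1)>L$. The upper bounds follow by cutting a block into groups of $k$ symbols, padding the last group with a fixed symbol from the support of the source, and applying the code above to each group. ∎

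*Corollary 2.* First consider a one-shot code whose three messages are prefix-free for each value of $U$, and which succeeds with probability $p$. We claim that
$$\mathbb E[\text{total length}]\ge(p-1/k)L.\tag{5}$$

Fix $U$. For each encoder, merge all messages longer than $L$ into one, which leaves at most $2^L+1\le2^n$ messages. By Kraft's inequality, at most $2^L$ triples of messages have total length at most $L$. Keep the decoder's outputs on these triples, and reuse one of those outputs on all other triples. By (∗), the probability of succeeding with total length at most $L$ is less than $1/k$. Averaging over $U$ gives (5).

Now let $B$ be the left side of the inequality in the corollary. We use the channel simulation theorem of Ref. [8]. With shared randomness, an encoder holding $X_i$ can send a prefix-free message of expected length at most
$$I(X_i;V_i)+\log\big(I(X_i;V_i)+1\big)+5,$$
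after which both it and the decoder know a sample $V_i$ with exactly the prescribed conditional law. Apply this at the three encoders with independent randomness. The expected total length is at most $3B+15$.

Each encoder then draws $W_i$ given $(X_i,V_i)$ and sends its image under a common uniformly random binary matrix with $\lceil4B\rceil+3$ rows. The decoder adds the images and looks for a unique preimage $\hat w$ with $P_{W|V}(\hat w|V)\ge2^{-4B}$.

By Markov's inequality, $W$ fails this condition with probability at most $1/4$. There are at most $2^{4B}$ candidates, so a wrong one has the same image with probability at most $1/8$. The code therefore has $p\ge5/8$ and expected length at most $15B+27$. By (5), $15B+27\ge L/2$. As $L\ge256k\log k$, this gives $B\ge L/31$. ∎

## IV. Multiple-access channel

**Definition 4.** A three-user multiple-access channel with states consists of a distribution for a state triple and a transition matrix from three inputs and the state triple to one output. The channel is memoryless, and the state triple is drawn independently for each use. Each sender knows its own component of the state for the whole block before transmitting, and the receiver is given no state information. The three messages are independent and uniform, and all parties may use shared randomness $U$.

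Lapidoth and Steinberg [21] showed that, with states at the senders, coding across channel uses can improve on strategies that treat each state separately. In the following example, one use on its own is almost worthless.

**Theorem 2.** Let $k\ge2^{12}$ be a power of two and let $N=2240\,k\log k$. There is a channel as in Definition 4, with a flat state triple, for which the following holds.

**One-shot bound:** A code for one use with $M$ message triples decodes correctly with probability at most $1/M+k^{-22}$.

**Achievability:** With $k$ uses, the senders can convey $(k-2)N$ bits, divided among them in any way, with error probability at most $2^{-k}$.

*Proof.* Use the construction of Section III with $a=5$, so that $n=13kr$, $L=8kr$ and $N=7kr$.

1. **The channel.** The states are $S$, $S+e_J$ and $J$. The inputs are $(u,y_1)$, $(v,y_2)$ and $(\mathbf j,y_3)$, with $u,v\in\mathbb F_2^n$, $\mathbf j\in[m]^k$ and $y_i\in\mathbb F_2^N$. The channel draws a uniform $N\times n$ binary matrix $\Phi$, unknown to the senders, and outputs $(\Phi,Y)$. If $J$ is an entry of $\mathbf j$ and $u+v=h(\mathbf j)$, then
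$$Y=y_1+y_2+y_3+\Phi u.$$
Otherwise $Y$ is uniform and independent of everything else.

2. **Encoding.** From their $k$ states, the senders compute $u$, $v$ and $\mathbf J$ as in Section III-D, and they submit these in every use. The channel's test is then always passed. In the first two uses all $y_i$ are zero. The $(k-2)N$ coordinates of the other uses are divided among the senders, each of whom writes message bits in its own coordinates and zeros elsewhere.

3. **Decoding.** The first two matrices form a uniform $2N\times n$ matrix. It fails to be injective with probability at most $2^{n-2N}=2^{-kr}$. If it is injective, the receiver solves for $u$, subtracts $\Phi u$ from each later output and reads the messages. This proves achievability.

4. **A single use.** Fix $U$ and the messages. The senders' maps give a strategy $(f,g,c)$, and $y=y_1+y_2+y_3$ is a function of $(S,J)$. Let
$$\mathcal T=\{u:\Pr\{f(S)=u\}\ge2^{-L}\},$$
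so that $|\mathcal T|\le2^L$. We compare the law of the output with the uniform law $\nu$ on three events.

   If $(S,J)$ does not pass, the output has law $\nu$. By Lemma 2, the event that $(S,J)$ passes and $f(S)\in\mathcal T$ has probability less than $k^{-23}$.

   The remaining event is that $(S,J)$ passes and $f(S)\notin\mathcal T$. Suppose that it has probability $\beta>0$. Draw two independent states conditioned on this event, and use the same $\Phi$ for both. They give the same value of $f$ with probability at most $2^{-L}/\beta$. If their values of $f$ differ, their values of $Y$ agree with probability $2^{-N}$. By (1), this event contributes at most
$$\frac\beta2\sqrt{2^{N-L}/\beta}\le2^{-kr/2}$$
to the total variation distance.

   For every $U$ and every message triple, the output is therefore within $k^{-23}+2^{-kr/2}\le k^{-22}$ of $\nu$. If the output had law $\nu$ for every message triple, decoding would succeed with probability at most $1/M$. The one-shot bound follows. ∎

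Since $\Phi$ is independent of the messages and $Y$ has $N$ bits, the sum capacity is at most $N$. Thus $k$ uses already reach a fraction $1-2/k$ of it.

## V. Conclusions and acknowledgement

With three separate encoders, a block can do more than concentrate the distribution of the source. The encoders may have to reveal a long string in order to coordinate, and one such string can serve many symbols. As a result, the one-shot cost of a flat source can be exponential in its asymptotic rate, and can nearly equal the cost of exponentially many symbols.

Our distortion measure is designed for the purpose, and the vectors defining it come from a random choice. The results do not cover the lossless computation of a function. The third encoder is essential to the proof, because Lemma 2 needs the tuple $c(J)$ to be chosen without knowledge of $S$. We do not know whether Theorem 1 holds with two encoders.

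Several ingredients are borrowed. The linear map of Section III-D follows Körner and Marton [19]. The tags are authentication codes in the style of Wegman and Carter [22]. The counting of walks in Lemma 2 is the usual argument for the Moore bound, and is related to the use of the hypercube in lower bounds for linear locally decodable codes [23]. Inequality (1) and its use are those of the leftover hash lemma [24].
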